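\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\blam}{\bar\lambda}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\KL}{KL}

\title{The Price of Scale-freeness for Curved Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{mayo} gave scale-free algorithms for online logistic and least-squares regression that adapt to the norm of the comparator. Their regret bounds contain a term $\ln\ln\rho$, where $\rho$ is the ratio between the largest and the first non-zero feature norm, and they asked whether it can be avoided. We settle this question by determining the price of not knowing the scale. If $B$ is the product of the comparator norm and the largest feature norm, then the price over $T$ rounds is $\ln(1+\min\{TB^2,\ln\rho\})$. For binary logistic regression in dimension $d$, our upper and lower bounds agree up to an additive $O(d)$, uniformly over $T$, $\rho$ and $B\le\sqrt d$. For least squares they agree up to a further $O(d\ln\ln T)$. Hence the ratio can be removed from the rates altogether, but not from the leading constant: the minimax regret grows from $\frac d2\ln T$ to $(\frac d2+1)\ln T$. The upper bounds extend to unknown $B$, unknown response range, multiple classes and kernels. We also find the sharp constant $\frac32$ for doubly uniform regret in dimension one, and the rate $\frac{3d}2\ln T$ when every coordinate has its own unknown scale.
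\end{abstract}

\section{Introduction}

The best linear predictor for a data set makes the same predictions whatever the units of the features, and it is natural to require this of a learning algorithm too. We consider this requirement in online supervised learning. In each of $T$ rounds the learner sees a feature vector $x_t$, predicts $a_t$, and then observes a response $y_t$. Its \emph{regret} $R_T(\theta)$ is the amount by which its cumulative loss exceeds that of the linear predictor with parameters $\theta$. An algorithm is \emph{scale-free} if rescaling all features by a common positive factor leaves its predictions unchanged.

Write $X_T=\max_{t\le T}\|x_t\|$. When $X_T$ and a bound on $\|\theta\|$ are known, the optimal regret in dimension $d$ is about $\frac d2\ln T$, both for least squares with responses in $[-1,1]$ \citep{vovk,azoury} and for logistic regression \citep{kakadeng,shamir}. \citet{mayo} obtained scale-free algorithms that need neither quantity. Their bounds (Theorems~8, 13 and~15 there) have the non-adaptive order plus a multiple of $\ln\ln\rho_T$, where $\rho_T$ is the ratio of $X_T$ to the first non-zero feature norm. This term is small for floating point data, but no function of $d$, $T$ and $\|\theta\|X_T$ controls it. For $\|x_t\|=2^{2^t}$ it is linear in $T$. Its removal was left open.

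Later work has mostly studied the more demanding goal of regret bounds that depend on neither $\theta$ nor the features. Such bounds hold if the features are given in advance \citep{gaillard,qian,drmota}. For least squares with sequentially revealed features, \citet{chen} proved that this \emph{doubly uniform} regret is $\Theta(\ln T)$ when $d=1$, and cannot be sublinear when $d\ge2$. So in general some dependence on $\|\theta\|X_T$ must remain, and we are left with the following question:
\begin{quote}
\textit{Against comparators with a given value of $\|\theta\|X_T$, how much regret is caused by not knowing the scale $X_T$?}
\end{quote}
Our answer is expressed by the function
\begin{equation}\label{eq:psi}
\Psi_T(d,B,N)=\frac d2\ln\Big(1+\frac{TB^2}{d^2}\Big)+\ln\big(1+(N\wedge TB^2)\big).
\end{equation}
For $B\le\sqrt d$, the minimax regret subject to $\|\theta\|X_T\le B$ and $\rho_T\le\rho$ is $\Psi_T(d,B,\ln\rho)$ up to lower-order terms (Theorems~\ref{thm:logminimax} and~\ref{thm:sqminimax}). The first term of \eqref{eq:psi} is the non-adaptive rate, and the second is the price of the unknown scale. A single algorithm attains the bound for all $B$ and $\rho$ at once (Theorem~\ref{thm:log} and Corollary~\ref{cor:param}). Table~\ref{tab} compares these results to earlier ones.

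There are two conclusions. First, the price is at most a constant times the non-adaptive rate, plus $O(\ln d)$. The rates of \citet{mayo} therefore hold with no dependence on $\rho_T$. Second, their term $\ln\ln\rho$ is a real cost, with sharp coefficient $1$, until it saturates at $\ln(TB^2)$. In the worst case, an unknown scale costs as much as two additional dimensions.

\begin{table}[ht]
\centering\footnotesize
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Problem}&\textbf{Scale known}&\textbf{Earlier scale-free bound}&\textbf{Minimax rate (this paper)}\\
\hline\hline
Binary logistic&$\frac d2\ln T$&$O(d\ln T)+2\ln\ln\rho$&$\frac d2\ln T+\ln(1+(T\wedge\ln\rho))$\\
&&\citep{mayo}&Thms.~\ref{thm:log}, \ref{thm:logminimax}\\
\hline
Least squares&$\frac d2\ln T$&$\frac d2\ln T+8\ln\ln\rho$&$\frac d2\ln T+\ln(1+(T\wedge\ln\rho))$\\
&&\citep{mayo}&Cor.~\ref{cor:param}, Thm.~\ref{thm:sqminimax}\\
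\hline
Least squares,&$\frac12\ln T$&$O(\ln T)$&$\frac32\ln T$\\
$d=1$, all $\theta\in\R$&(features given)&\citep{chen}&Cor.~\ref{cor:one}\\
\hline
Either loss,&$\frac d2\ln T$&&$(\frac d2+g)\ln T$\\
$g$ separate scales&&&Thm.~\ref{thm:groups}\\
\hline
\end{tabular}
\caption{Regret up to $O(\ln\ln T)$ terms, for $|y_t|\le1$, fixed $d$ and (except in the third row) fixed $B$.}
\label{tab}
\end{table}

\paragraph{Approach}
Like \citet{mayo}, we use mixability to aggregate over the strength of the regularisation. Their experts are indexed by its \emph{value}, which takes about $\ln\ln\rho_T$ nats to describe. Ours let the regularisation grow with the features and are indexed by the \emph{time} at which it stops growing. We show that this time needs to be specified only up to one of about $TB^2$ blocks. Regularisers that grow with the features were used by \citet{ross} and \citet{orabona}. The fact that rounds on a much smaller scale matter little also underlies the restarts of \citet{mke} and \citet{mk}.

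For the lower bounds, the adversary runs a repeated sequential test on its own labels, in the manner of \citet{page}, and enlarges the features whenever the test finds no signal. The learner must pay both to locate the scale that carries signal and to estimate $\theta$ there. We count these costs by a packing argument in the style of \citet{rissanen}. The outcome parallels the cost of $\ln T$ per change point in universal coding \citep{merhav}, although here the comparator never changes. An exponential inequality transfers the argument to the square loss without losing the leading constant.

\paragraph{Types of Scale-freeness}
For the square loss we also require that multiplying all responses by a positive factor multiplies the predictions by that factor. Invariance under rescaling of individual coordinates, studied for Lipschitz losses by \citet{ross}, \citet{orabona} and \citet{kempka}, is treated in Section~\ref{sec:groups}. Our lower bounds apply to all algorithms, scale-free or not.

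\paragraph{Outline}
Section~\ref{sec:log} develops the method for adapting to the scale and applies it to logistic regression. Section~\ref{sec:sq} treats least squares. The longer proofs are in the appendices.

\paragraph{Setting and Preliminaries}
Learners are deterministic, and
\[
R_T(\theta)=\sum_{t=1}^T\ell(a_t,y_t)-\sum_{t=1}^T\ell(f_\theta(x_t),y_t).
\]
Norms are Euclidean (Frobenius for matrices) or Hilbert norms. Let $X_t=\max_{s\le t}\|x_s\|$ with $X_0=0$, let $t^*$ be the first round with $x_t\ne0$, and let $\rho_T=X_T/X_{t^*}$. For the square loss $Y_t=\max_{s\le t}|y_s|$ with $Y_0=0$; for the logistic loss we set $Y_T=1$. We exclude the trivial cases $X_T=0$ and $Y_T=0$, and write
\[
B_\theta=\|\theta\|X_T/Y_T,\qquad K_T=(\langle x_s,x_t\rangle)_{s,t\le T}.
\]
When a proof divides by $\|\theta\|$, the case $\theta=0$ follows by continuity. The letter $C$ denotes an absolute constant that may change from line to line.

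Our upper bounds depend on a quantity that can be much smaller than $\ln\rho_T$. Define the \emph{doubling times} $s_1=t^*$ and $s_{i+1}=\min\{t:X_t>2X_{s_i}\}$, and let $N_T$ be the number of them up to time $T$. Then
\[
N_T\le T\wedge(1+\log_2\rho_T).
\]
Every doubling time is a strict record of $\|x_t\|$, so $\E N_T\le1+\ln T$ for i.i.d.\ features with any distribution. We take $T$ to be known, and remove this assumption in Section~\ref{sec:disc} at a cost of $O(Y_T^2\ln\ln T)$.

The minimax regret for features in $\R^d$ is
\[
V_T(d,B,\rho)=\inf_{\mathbf{Algs}}\ \sup\big\{R_T(\theta):\ \rho_T\le\rho,\ \|\theta\|X_T\le B\big\},\qquad \rho\in[1,\infty].
\]
The supremum is over both data and $\theta$, and the algorithm may depend on $T,d,B,\rho$. We write $V_T^{\log}$ for binary logistic regression and $V_T^{\rm sq}$ for least squares with $|y_t|\le1$. For $\rho=1$ the first non-zero feature reveals $X_T$, so this is the case of a known scale.

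\section{Logarithmic Loss and Logistic Regression}\label{sec:log}

We begin with two lemmas that concern only the features and serve for both losses.

\subsection{Adapting to the Scale}

A \emph{schedule} $\sigma$ is a rule that produces numbers $0<\lambda_{t^*}\le\dots\le\lambda_T$, such that $\lambda_t$ is determined by $\|x_1\|,\dots,\|x_t\|$ and is multiplied by $c^2$ when all features are multiplied by $c$. On a given feature sequence, we call a schedule \emph{good for} $\blam$ if
\begin{equation}\label{eq:good}
\lambda_T\le\blam\qquad\text{and}\qquad\sum_{t=t^*}^T\|x_t\|^2\Big(\frac1{\lambda_t}-\frac1{\blam}\Big)\le4 .
\end{equation}
Such a schedule will turn out to be as useful as knowing $\blam$ from the start, up to constant regret. The first lemma, proved in Appendix~\ref{app:sched}, says that a good schedule is always cheap to describe.

\begin{lemma}\label{lem:prior}
For every $T$ there is a countable family of schedules with a prior $\pi$ such that the following holds. For any features, any $\lambda>0$ and any integer $k\ge1$, some schedule $\sigma$ is good for some $\blam\in[\lambda,4^{1/k}\lambda]$ and satisfies
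\[
-\ln\pi(\sigma)\le\ln\big(1+(N_T\wedge Q)\big)+4\ln\ln(e+Q)+3\ln k+C,
\qquad\text{where }Q=\frac{TX_T^2}{\lambda}.
\]
\end{lemma}

A schedule is used through the $T\times T$ matrix
\begin{equation}\label{eq:G}
G_{st}=\frac{\langle x_s,x_t\rangle}{\lambda_{s\vee t}},
\end{equation}
with $G_{st}=0$ if $s\vee t<t^*$. Its leading $t\times t$ block $G_t$ is known when $a_t$ has to be chosen, and it is invariant under rescaling of the features.

\begin{lemma}\label{lem:kernel}
The matrix $G$ is positive semidefinite. If the schedule is good for $\blam$, then $G=K_T/\blam+E$, where $E$ is positive semidefinite and $\Tr E\le4$.
\end{lemma}

\begin{proof}
Take any $\blam\ge\lambda_T$ and put $\delta_t=1/\lambda_{t\vee t^*}-1/\blam$. This sequence is non-negative and non-increasing, so $E=G-K_T/\blam$ has entries $\langle x_s,x_t\rangle(\delta_s\wedge\delta_t)$. It is the entrywise product of a Gram matrix and a covariance matrix of Brownian motion, hence positive semidefinite. Its trace is the sum in \eqref{eq:good}.
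\end{proof}

\subsection{Multiclass Logistic Regression}

Let there be $K\ge2$ classes, with loss $\ell(p,y)=-\ln p(y)$. A score vector $z\in\R^{K-1}$ defines probabilities $p_z(y)\propto e^{z_y}$, where $z_K=0$. The comparator $\theta\in\R^{(K-1)\times d}$ predicts $p_{\theta x_t}$, and $D=d(K-1)$ is the number of parameters.

To each schedule we associate the Bayesian prediction strategy whose prior makes the $K-1$ score sequences independent and $\mathcal N(0,G)$-distributed. Its prediction in round $t$ depends on $G$ only through $G_t$. The next lemma adapts the variational argument of \citet{kakadeng} and \citet{ksf}.

\begin{lemma}\label{lem:logbase}
If the schedule is good for $\blam$, then this strategy satisfies, for all $\theta$,
\[
R_T(\theta)\le\frac{\blam\|\theta\|^2}2+\frac D2\ln\Big(1+\frac{TX_T^2}{D\blam}\Big)+2 .
\]
\end{lemma}

\begin{proof}
Fix the data. By Lemma~\ref{lem:kernel}, the prior is the law of $z_t=Wx_t/\sqrt{\blam}+\xi_t$, where $W$ has $D$ independent standard normal entries and, independently, the $K-1$ coordinate sequences of $\xi$ are independent and $\mathcal N(0,E)$. Call the law of $(W,\xi)$ $\nu$, and let $L=\sum_t\ell(p_{z_t},y_t)$. The cumulative loss of the strategy is $-\ln\E_\nu e^{-L}$, which is at most $\E_\gamma L+\KL(\gamma\|\nu)$ for every distribution $\gamma$.

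Let $\gamma$ change the law of $W$ to $\mathcal N(\sqrt{\blam}\theta,vI)$ and leave $\xi$ alone. Then
\[
\KL(\gamma\|\nu)=\frac{\blam\|\theta\|^2}2+\frac D2(v-1-\ln v),
\]
and $z_t\sim\mathcal N(\theta x_t,v_tI)$ under $\gamma$, with $v_t=v\|x_t\|^2/\blam+E_{tt}$. The Laplacian of $z\mapsto\ell(p_z,y)$ is $\sum_{j<K}p_z(j)(1-p_z(j))\le1$. By the heat equation, $\E_\gamma\ell(p_{z_t},y_t)\le\ell(p_{\theta x_t},y_t)+v_t/2$. Sum over $t$, use $\sum_tv_t\le vTX_T^2/\blam+4$, and take $v=D/(D+TX_T^2/\blam)$.
\end{proof}

\begin{theorem}[Scale-Free, Adaptive, Ratio-Free]\label{thm:log}
There is a scale-free algorithm for logistic regression such that, for all data and all $\theta$,
\[
R_T(\theta)\le\Psi_T(D,B_\theta,N_T)+4\ln\ln(e+TB_\theta^2)+CD .
\]
In particular, $R_T(\theta)\le CD\ln(e+T\|\theta\|^2X_T^2/D^2)$.
\end{theorem}

\begin{proof}
Take the Bayesian mixture of the strategies above, with the prior from Lemma~\ref{lem:prior}. Its loss exceeds that of schedule $\sigma$ by at most $-\ln\pi(\sigma)$. Apply Lemmas~\ref{lem:prior} and~\ref{lem:logbase} with $k=1$ and $\lambda=D/\|\theta\|^2$, so that $Q=TB_\theta^2/D$. The last claim follows from $\ln\ln(e+u)\le\ln(1+u)\le\ln(1+u/D^2)+2\ln D$.
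\end{proof}

Following \citet{foster}, \citet{mayo} use $K$ rows of parameters, bounded by $U$ in an arbitrary norm, and features bounded by $X$ in the dual norm. Subtracting the last row from the others and using the Euclidean structure given by John's theorem yields $B_\theta^2\le4DU^2X^2$. For $T\ge D$, Theorem~\ref{thm:log} thus gives regret $O(dK\ln(e+UXT/(dK)))$ in that setting as well, with no further term.

\subsection{Lower Bound}

Both terms of $\Psi_T$ are necessary, with the constants they have in \eqref{eq:psi}.

\begin{theorem}[Minimax Rate]\label{thm:logminimax}
For all $T,d\ge1$, all $0<B\le\sqrt d$ and all $\rho\in[1,\infty]$,
\[
\big|V_T^{\log}(d,B,\rho)-\Psi_T(d,B,\ln\rho)\big|\le Cd .
\]
Moreover, for any fixed $d$ and any fixed $B>0$, uniformly over $\rho$,
\[
V_T^{\log}(d,B,\rho)=\frac d2\ln T+\ln\big(1+(T\wedge\ln\rho)\big)+O(1).
\]
The upper bounds are attained by scale-free algorithms.
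\end{theorem}

The proof is in Appendix~\ref{app:minimax}. It follows that no algorithm can guarantee regret $c\ln T+o(\ln T)$ with $c<\frac d2+1$ against all comparators with $\|\theta\|X_T\le1$.

\section{Square Loss and Least-Squares Regression}\label{sec:sq}

Now let $\ell(a,y)=(a-y)^2/2$ and $f_\theta(x)=\langle\theta,x\rangle$. Features and comparators lie in a Hilbert space. The algorithms use only inner products between features, so this covers regression with any kernel.

\subsection{Aggregation with the Sharp Constant}

The range of the responses is unknown. We handle this as in Lemma~11 of \citet{mayo}, who build on the clipping of \citet{cutkosky} and \citet{gerchinovitz}. Predicting with Vovk's substitution function in place of the mean saves a factor $4$, which we need in order to match the lower bound. Appendix~\ref{app:sq} contains the proof.

\begin{lemma}\label{lem:agg}
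Let $\pi$ be a prior on countably many experts. There is an algorithm whose cumulative square loss exceeds that of every expert $\sigma$ by at most $Y_T^2(1-\ln\pi(\sigma))$. It is scale-free if the experts are. If experts are discarded during play, the guarantee holds for those that remain.
\end{lemma}

\subsection{Least-Squares Regression}

To each schedule we associate the kernel Vovk--Azoury--Warmuth forecaster (KAAR) for the matrix \eqref{eq:G}:
\begin{equation}\label{eq:kaar}
a_t=(y_1,\dots,y_{t-1},0)\,(I+G_t)^{-1}G_t\,e_t ,
\end{equation}
where $e_t$ is the last basis vector of $\R^t$. We use the following guarantee of \citet{gammerman}. If $\phi_1,\dots,\phi_T$ are vectors in a Hilbert space with Gram matrix $G$, then, for every $w$ in that space,
\begin{equation}\label{eq:gkv}
\sum_{t=1}^T\ell(a_t,y_t)\le\sum_{t=1}^T\ell(\langle w,\phi_t\rangle,y_t)+\frac{\|w\|^2}2+\frac{Y_T^2}2\ln\det(I+G).
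\end{equation}

\begin{theorem}[Scale-Free, Adaptive, Ratio-Free]\label{thm:kernel}
There is a scale-free algorithm for kernel least-squares regression such that, for all data, all $\theta$ and all $\lambda>0$, with $Q=TX_T^2/\lambda$,
\begin{align*}
R_T(\theta)\le{}&\frac{\lambda\|\theta\|^2}2+\frac{Y_T^2}2\ln\det\Big(I+\frac{K_T}\lambda\Big)+Y_T^2\ln\big(1+(N_T\wedge Q)\big)\\
&+Y_T^2\Big(4\ln\ln(e+Q)+3\ln\Big(1+\frac{\lambda\|\theta\|^2}{Y_T^2}\Big)+C\Big).
\end{align*}
\end{theorem}

\begin{proof}
Suppose that a schedule is good for $\blam$. Let $\xi_1,\dots,\xi_T\in\R^T$ have the Gram matrix $E$ of Lemma~\ref{lem:kernel}, and apply \eqref{eq:gkv} to $\phi_t=(x_t/\sqrt{\blam},\xi_t)$ and $w=(\sqrt{\blam}\theta,0)$. Positive semidefinite matrices satisfy
\begin{equation}\label{eq:subadd}
\ln\det(I+A+E)\le\ln\det(I+A)+\ln\det(I+E)\le\ln\det(I+A)+\Tr E,
\end{equation}
so the forecaster for this schedule has regret at most
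\begin{equation}\label{eq:sqbase}
\frac{\blam\|\theta\|^2}2+\frac{Y_T^2}2\ln\det\Big(I+\frac{K_T}{\blam}\Big)+2Y_T^2 .
\end{equation}
Aggregate the schedules of Lemma~\ref{lem:prior} by Lemma~\ref{lem:agg}, and compare to the one provided for $k=1+\lfloor\lambda\|\theta\|^2/Y_T^2\rfloor$. Since $4^{1/k}\le1+3/k$, it has $\blam\ge\lambda$ and $\blam\|\theta\|^2\le\lambda\|\theta\|^2+3Y_T^2$.
\end{proof}

The first two terms are the guarantee of KAAR with $\lambda$ tuned in hindsight. Taking $\lambda=X_TY_T\sqrt T/\|\theta\|$ and bounding the log-determinant by $Q=B_\theta\sqrt T$ gives a bound for every kernel.

\begin{corollary}[Dimension-Free]
The algorithm of Theorem~\ref{thm:kernel} satisfies
\[
R_T(\theta)\le\|\theta\|X_TY_T\sqrt T+CY_T^2\ln\big(2+B_\theta\sqrt T\big).
\]
\end{corollary}

In $\R^d$ we have $\ln\det(I+K_T/\lambda)\le d\ln(1+Q/d)$, and we take $\lambda=dY_T^2/\|\theta\|^2$.

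\begin{corollary}[Parametric Regression]\label{cor:param}
For features in $\R^d$, the same algorithm satisfies
\[
R_T(\theta)\le Y_T^2\Big(\Psi_T(d,B_\theta,N_T)+4\ln\ln(e+TB_\theta^2)+Cd\Big).
\]
In particular, $R_T(\theta)\le CdY_T^2\ln\big(e+T\|\theta\|^2X_T^2/(d^2Y_T^2)\big)$.
\end{corollary}

\paragraph{Efficient Methods}
This algorithm runs infinitely many experts, as does that of \citet{mayo}. When $B_\theta$ is polynomially bounded, a few of them suffice, however large $\rho_T$ may be. The proof is in Appendix~\ref{app:sq}.

\begin{theorem}[Scale-Free, Adaptive, Efficient Algorithm]\label{thm:eff}
Let $\beta\ge0$ and $M=\lceil1+(1+2\beta)\log_4T\rceil$. There is a scale-free algorithm for features in $\R^d$ that uses $O(d^2M^2)$ operations per round and satisfies
\[
R_T(\theta)\le Y_T^2\Big(\frac d2\ln\Big(1+\frac{TB_\theta^2}{d^2}\Big)+\ln N_T+C(d+\ln M)\Big)\qquad\text{whenever }B_\theta\le T^\beta .
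\]
\end{theorem}

\subsection{Lower Bound}

\begin{theorem}[Minimax Rate]\label{thm:sqminimax}
For all $T,d\ge1$, all $0<B\le\sqrt d$ and all $\rho\in[1,\infty]$,
\[
-\Big(\frac d2+1\Big)\ln\Big(1+\frac{B^2}d\ln(e+TB^2)\Big)-Cd\ \le\ V_T^{\rm sq}(d,B,\rho)-\Psi_T(d,B,\ln\rho)\ \le\ Cd .
\]
Moreover, for any fixed $d$ and any fixed $B>0$, uniformly over $\rho$,
\[
V_T^{\rm sq}(d,B,\rho)=\frac d2\ln T+\ln\big(1+(T\wedge\ln\rho)\big)+O(\ln\ln T).
\]
The upper bounds are attained by scale-free algorithms.
\end{theorem}

The proof is in Appendix~\ref{app:minimax}. In dimension one the restriction on $\theta$ can be dropped, which identifies the constant in the $\Theta(\ln T)$ result of \citet{chen}.

\begin{corollary}[Doubly Uniform Regret]\label{cor:one}
For $d=1$, arbitrary real features and $|y_t|\le Y$,
\[
\inf_{\mathbf{Algs}}\ \sup_{(x_t,y_t)_{t\le T}}\ \sup_{\theta\in\R}R_T(\theta)=\frac32Y^2\ln T+O(Y^2\ln\ln T).
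\]
The upper bound does not require knowledge of $Y$.
\end{corollary}

\begin{proof}
The lower bound is Theorem~\ref{thm:sqminimax} with $B=1$ and $\rho=\infty$, after rescaling the responses. For the upper bound let $S=\sum_tx_t^2$. The regret is largest at the least-squares solution $\hat\theta$, and $\hat\theta^2S\le TY_T^2$ by Cauchy--Schwarz. Apply Theorem~\ref{thm:kernel} with $\lambda=S/T$. Then $\lambda\hat\theta^2\le Y_T^2$, the determinant equals $1+T$, $N_T\le T$ and $Q\le T^2$.
\end{proof}

If the features are given in advance, the corresponding value is $(\frac12+o(1))Y^2\ln T$ \citep{gaillard}. Receiving them one at a time therefore triples the regret.

\subsection{Several Unknown Scales}\label{sec:groups}

Split the coordinates into $g$ groups of sizes $d_1,\dots,d_g$, each measured in its own unit. Let $X_{T,j}$ and $N_{T,j}$ be computed from group $j$, and let $B_j=\|\theta_j\|X_{T,j}/Y_T$. The prices of the $g$ scales add up; see Appendix~\ref{app:groups}.

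\begin{theorem}[Groupwise Scale-Free]\label{thm:groups}
For least squares and for binary logistic regression, there is a scale-free algorithm that is also invariant under rescaling of each group separately, and that satisfies
\[
R_T(\theta)\le Y_T^2\sum_{j=1}^g\Big(\Psi_T(d_j,B_j,N_{T,j})+4\ln\ln(e+TB_j^2)+Cd_j\Big).
\]
For fixed $d$ and $B>0$, and $|y_t|\le1$, the minimax regret against comparators with $\max_j\|\theta_j\|X_{T,j}\le B$ is $(\frac d2+g)\ln T+O(\ln\ln T)$.
\end{theorem}

For $g=d$, this gives the rate $\frac{3d}2\ln T$ for coordinatewise scale-free learning.

\section{Discussion, Conclusions and Future Work}\label{sec:disc}

The ratio of feature norms can be removed from the rates for logistic and least-squares regression, while each unknown scale adds $\ln T$ to the minimax regret.

Knowledge of $T$ is not essential for Theorems~\ref{thm:log} and~\ref{thm:kernel}. Run the algorithm for each horizon $H=2^h$, $h\ge0$, predicting arbitrarily after round $H$ (say uniformly, or $0$), and aggregate with prior $1/((h+1)(h+2))$. The bound for horizon $H$ also holds at any time $T\le H$. Indeed, padding the data with zero features (and zero responses, for the square loss) cannot decrease the regret and changes no other quantity in the bound. Choosing $T\le H<2T$ gives the same bounds for all $T$ simultaneously, with an extra term $Y_T^2(2\ln\ln(e+T)+C)$.

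Some questions remain. Our lower bound for the logistic loss covers two classes, and its dependence on $B$ is shown to be sharp only for $B\le\sqrt d$. For least squares a gap of order $d\ln\ln T$ remains. A negative $\ln\ln T$ term is known to be present for constant features \citep{takimoto}, so closing the gap may require better algorithms. Finally, we have not given an efficient version of the algorithm for logistic regression.

\begin{thebibliography}{99}\small
\bibitem[Azoury and Warmuth(2001)]{azoury} K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.
\bibitem[Chen et~al.(2026)]{chen} F.~Chen, J.~Qian, A.~Rakhlin and N.~Zhivotovskiy. Self-normalized martingales and uniform regret bounds for linear regression. arXiv:2605.01628, 2026.
\bibitem[Cutkosky(2019)]{cutkosky} A.~Cutkosky. Artificial constraints and hints for unbounded online learning. \emph{COLT}, 2019.
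\bibitem[Drmota et~al.(2026)]{drmota} M.~Drmota, P.~Jacquet and W.~Szpankowski. Sharp minimax regret for general classes with unbounded weights. arXiv:2612.12938, 2026.
\bibitem[Foster et~al.(2018)]{foster} D.~Foster, S.~Kale, H.~Luo, M.~Mohri and K.~Sridharan. Logistic regression: the importance of being improper. \emph{COLT}, 2018.
\bibitem[Gaillard et~al.(2019)]{gaillard} P.~Gaillard, S.~Gerchinovitz, M.~Huard and G.~Stoltz. Uniform regret bounds over $\R^d$ for the sequential linear regression problem with the square loss. \emph{ALT}, 2019.
\bibitem[Gammerman et~al.(2004)]{gammerman} A.~Gammerman, Y.~Kalnishkan and V.~Vovk. On-line prediction with kernels and the complexity approximation principle. \emph{UAI}, 2004.
\bibitem[Gerchinovitz(2011)]{gerchinovitz} S.~Gerchinovitz. Sparsity regret bounds for individual sequences in online linear regression. \emph{COLT}, 2011.
\bibitem[Kakade and Ng(2004)]{kakadeng} S.~Kakade and A.~Ng. Online bounds for Bayesian algorithms. \emph{NIPS}, 2004.
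\bibitem[Kakade et~al.(2005)]{ksf} S.~Kakade, M.~Seeger and D.~Foster. Worst-case bounds for Gaussian process models. \emph{NIPS}, 2005.
\bibitem[Kempka et~al.(2019)]{kempka} M.~Kempka, W.~Kot{\l}owski and M.~Warmuth. Adaptive scale-invariant online algorithms for learning linear models. \emph{ICML}, 2019.
\bibitem[Mayo et~al.(2022)]{mayo} J.~Mayo, H.~Hadiji and T.~van Erven. Scale-free unconstrained online learning for curved losses. \emph{COLT}, 2022. arXiv:2202.05630.
\bibitem[Merhav(1993)]{merhav} N.~Merhav. On the minimum description length principle for sources with piecewise constant parameters. \emph{IEEE Transactions on Information Theory}, 39, 1993.
\bibitem[Mhammedi and Koolen(2020)]{mk} Z.~Mhammedi and W.~Koolen. Lipschitz and comparator-norm adaptivity in online learning. \emph{COLT}, 2020.
\bibitem[Mhammedi et~al.(2019)]{mke} Z.~Mhammedi, W.~Koolen and T.~van Erven. Lipschitz adaptivity with multiple learning rates in online learning. \emph{COLT}, 2019.
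\bibitem[Orabona et~al.(2015)]{orabona} F.~Orabona, K.~Crammer and N.~Cesa-Bianchi. A generalized online mirror descent with applications to classification and regression. \emph{Machine Learning}, 99, 2015.
\bibitem[Page(1954)]{page} E.~Page. Continuous inspection schemes. \emph{Biometrika}, 41, 1954.
\bibitem[Qian et~al.(2024)]{qian} J.~Qian, A.~Rakhlin and N.~Zhivotovskiy. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621, 2024.
\bibitem[Rissanen(1984)]{rissanen} J.~Rissanen. Universal coding, information, prediction, and estimation. \emph{IEEE Transactions on Information Theory}, 30, 1984.
\bibitem[Ross et~al.(2013)]{ross} S.~Ross, P.~Mineiro and J.~Langford. Normalized online learning. \emph{UAI}, 2013.
\bibitem[Shamir(2020)]{shamir} G.~Shamir. Logistic regression regret: what's the catch? \emph{COLT}, 2020.
\bibitem[Takimoto and Warmuth(2000)]{takimoto} E.~Takimoto and M.~Warmuth. The minimax strategy for Gaussian density estimation. \emph{COLT}, 2000.
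\bibitem[Vovk(2001)]{vovk} V.~Vovk. Competitive on-line statistics. \emph{International Statistical Review}, 69, 2001.
\end{thebibliography}

\appendix

\section{Construction of the Schedules}\label{app:sched}

We use three kinds of schedule.
\begin{itemize}
\item The \emph{default} schedule is $\lambda_t=TX_t^2$.
\item The \emph{record} schedule $(i,m)$, for integers $i\ge1$ and $m\ge0$, follows the default for $t<s_i$. For $t\ge s_i$ it takes the constant value $TX_{s_i-1}^2\vee4^{1-m}TX_{s_i}^2$.
\item The \emph{deadline} schedule $(n,s)$, for integers $1\le s\le n\le T$, assigns round $t$ to block $b(t)=\lceil tn/T\rceil$ and sets
\[
\lambda_t=\frac Tn\max\big\{(s+1-b(r))^2\|x_r\|^2:\ r\le t,\ b(r)\le s\big\}.
\]
If $b(t^*)>s$ this expression vanishes, and we use $\lambda_t=X_{t^*}^2$ instead.
\end{itemize}

\begin{lemma}\label{lem:three}
Let $\lambda>0$ and $Q=TX_T^2/\lambda$.
\begin{enumerate}
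\item[(a)] If $Q\le1$, the default schedule is good for $\lambda$.
\item[(b)] If $Q>1$, some record schedule $(i,m)$ with $i\le N_T$ and $m\vee(N_T-i)\le1+\log_4Q$ is good for some $\blam\in[\lambda,4\lambda]$.
\item[(c)] If $n\le T$ is an integer in $[Q/4,Q]$, one of the $n$ deadline schedules $(n,s)$ is good for some $\blam\in[\lambda,4\lambda]$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $\lambda_T=Q\lambda\le\lambda$ and $\|x_t\|^2/\lambda_t\le1/T$.

(b) Let $\tau$ be the first round with $TX_\tau^2>\lambda$, and let $s_i$ be the last doubling time up to $\tau$. Then $X_\tau\le2X_{s_i}$, so
\[
TX_{s_i-1}^2\le\lambda<4TX_{s_i}^2\le4Q\lambda .
\]
Hence $m=\lfloor\log_4(4TX_{s_i}^2/\lambda)\rfloor$ lies in $[0,1+\log_4Q]$, and $\blam=4^{1-m}TX_{s_i}^2$ lies in $[\lambda,4\lambda)$. The schedule $(i,m)$ equals $\blam$ from round $s_i$ on, and each earlier round contributes at most $1/T$ to the sum in \eqref{eq:good}. Finally, $4^{N_T-i}\le X_T^2/X_{s_i}^2<4Q$.

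(c) Let $\Lambda(0)=0$ and
\[
\Lambda(s)=\frac Tn\max\big\{(s+1-b(r))^2\|x_r\|^2:\ b(r)\le s\big\},\qquad s=1,\dots,n.
\]
By assumption $TX_T^2/n\in[\lambda,4\lambda]$. Since $(j+1)^2\le4j^2$ for $j\ge1$, it follows that
\[
\Lambda(s)\le4\Lambda(s-1)\vee4\lambda\qquad\text{and}\qquad\Lambda(n)\ge\lambda .
\]
So the first $s$ with $\Lambda(s)\ge\lambda$ has $\blam:=\Lambda(s)\le4\lambda$. Also $b(t^*)\le s$, because $\Lambda(s)>0$. The schedule $(n,s)$ ends at $\blam$ and equals $\blam$ in all blocks after $s$. Each block has at most $\lceil T/n\rceil\le2T/n$ rounds, so the sum in \eqref{eq:good} is at most
\[
\sum_{t:\,b(t)\le s}\frac{n/T}{(s+1-b(t))^2}\le2\sum_{j\ge1}\frac1{j^2}<4.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Let $\omega(j)=1/((j+1)(j+2))$ for $j\ge0$, which sums to one. Assign weights $\pi_0$ as follows:
\begin{itemize}
\item $\frac13$ to the default schedule;
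\item $\frac132^{-j}\omega(j)\omega(m)$ to the record schedule $(i,m)$, where $j=\lfloor\log_2i\rfloor$;
\item $\frac132^{-j}\omega(j)$ to the deadline schedule $(2^j,s)$.
\end{itemize}
The total weight is at most one, and normalising only increases the weights. In Lemma~\ref{lem:three}, use (a) if $Q\le1$, use (b) if $Q>1$ and $N_T\le Q$, and use (c) with $n=2^{\lfloor\log_2Q\rfloor}$ if $1<Q<N_T$. In the last two cases $2^j\le N_T\wedge Q$, and in the second $m\le1+\log_4Q$. So in every case we find a schedule $\sigma$ that is good for a value in $[\lambda,4\lambda]$ and has
\[
-\ln\pi_0(\sigma)\le\ln\big(1+(N_T\wedge Q)\big)+4\ln\ln(e+Q)+C .
\]

The final family consists of the multiples $4^{l/k}\sigma$ for integers $1\le l\le k$, with prior $\pi_0(\sigma)/(k^2(k+1))$. Given $\lambda$ and $k$, apply the above to $\lambda/4$, which affects only the constant $C$. This gives a schedule $\sigma$ that is good for some $\lambda'\in[\lambda/4,\lambda]$. Let $l\ge1$ be the smallest integer with $\blam:=4^{l/k}\lambda'\ge\lambda$. Then $l\le k$ and $\blam\le4^{1/k}\lambda$, and $4^{l/k}\sigma$ is good for $\blam$ by \eqref{eq:good}.
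\end{proof}

\section{Proofs for the Square Loss Algorithms}\label{app:sq}

\begin{proof}[Proof of Lemma~\ref{lem:agg}]
We use the mixability of the square loss \citep{vovk}: for $\eta=1/Y^2$ and any distribution $P$ on $[-Y,Y]$, there is an $a\in[-Y,Y]$ such that
\begin{equation}\label{eq:mix}
\ell(a,y)\le-\tfrac1\eta\ln\E_{a'\sim P}\,e^{-\eta\ell(a',y)}\qquad\text{for all }|y|\le Y .
\end{equation}
We fix the choice of $a$ for $Y=1$ and obtain it for other $Y$ by rescaling.

Let $\Pi_Y$ be the projection onto $[-Y,Y]$, and let $S_t$ be the set of experts in use in round $t$, with predictions $a_{\sigma,t}$. Put
\[
\tilde y_t=\Pi_{Y_{t-1}}y_t,\qquad\tilde a_{\sigma,t}=\Pi_{Y_{t-1}}a_{\sigma,t},\qquad L_{\sigma,t}=\sum_{s\le t}\ell(\tilde a_{\sigma,s},\tilde y_s).
\]
While $Y_{t-1}=0$, predict $a_t=0$; all clipped losses are then zero. Afterwards let $\eta_t=1/Y_{t-1}^2$, give $\tilde a_{\sigma,t}$ weight proportional to $\pi(\sigma)e^{-\eta_tL_{\sigma,t-1}}$ for $\sigma\in S_t$, and choose $a_t$ by \eqref{eq:mix}. This procedure preserves scale-freeness.

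The function $\Phi_t(\eta)=-\frac1\eta\ln\sum_{\sigma\in S_t}\pi(\sigma)e^{-\eta L_{\sigma,t}}$ is non-negative, and it is non-increasing in $\eta$ by the power mean inequality. From \eqref{eq:mix} and $S_t\subseteq S_{t-1}$ we get $\ell(a_t,\tilde y_t)\le\Phi_t(\eta_t)-\Phi_{t-1}(\eta_t)$. As $\eta_t$ is non-increasing, these inequalities telescope to
\begin{equation}\label{eq:clipped}
\sum_{t=1}^T\ell(a_t,\tilde y_t)\le L_{\sigma,T}-Y_T^2\ln\pi(\sigma)\qquad\text{for }\sigma\in S_T .
\end{equation}
To undo the clipping, let $\hat a=\Pi_{Y_t}a_{\sigma,t}$. Then $\ell(a_{\sigma,t},y_t)\ge\ell(\hat a,y_t)$ and $\ell(\hat a,\tilde y_t)\ge\ell(\tilde a_{\sigma,t},\tilde y_t)$. Moreover, $|y_t-\tilde y_t|=Y_t-Y_{t-1}$ and $|a_t-\hat a|\le Y_t+Y_{t-1}$. Therefore
\begin{align*}
\ell(a_t,y_t)-\ell(a_{\sigma,t},y_t)
&\le\ell(a_t,\tilde y_t)-\ell(\hat a,\tilde y_t)-(y_t-\tilde y_t)(a_t-\hat a)\\
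&\le\ell(a_t,\tilde y_t)-\ell(\tilde a_{\sigma,t},\tilde y_t)+Y_t^2-Y_{t-1}^2 .
\end{align*}
Sum over $t$ and apply \eqref{eq:clipped}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eff}]
Aggregate the default schedule and the record schedules $(i,m)$ with $m\le M$, using the weights $\pi_0$. Discard $(i,m)$ when the doubling time $s_{i+M+1}$ arrives. For $\lambda=dY_T^2/\|\theta\|^2$ we have $Q\le T^{1+2\beta}$, so the schedule given by Lemma~\ref{lem:three}(a) or (b) is included and never discarded. Its weight satisfies $-\ln\pi_0\le\ln N_T+4\ln M+C$. The regret bound follows from \eqref{eq:sqbase} and Lemma~\ref{lem:agg}.

All record schedules with $s_i>t$ agree with the default up to round $t$. They share its predictions and losses, so only their total weight has to be stored. Besides the default, this leaves at most $(M+1)^2$ experts, each started from a copy of the state of the default.

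It remains to compute \eqref{eq:kaar} in time $O(d^2)$. Consider the Gaussian Markov chain
\[
w_{t^*}\sim\mathcal N(0,I/\lambda_{t^*}),\qquad
w_{t+1}\mid w_t\sim\mathcal N\Big(\alpha_tw_t,\frac{1-\alpha_t}{\lambda_{t+1}}I\Big),\qquad\alpha_t=\frac{\lambda_t}{\lambda_{t+1}} .
\]
It has $\operatorname{Cov}(w_s,w_t)=I/\lambda_{s\vee t}$, so the variables $z_t=\langle w_t,x_t\rangle$ have covariance $G$. Thus \eqref{eq:kaar} is the conditional mean of $z_t$, given that $z_1,\dots,z_t$ plus independent standard normal noise take the values $y_1,\dots,y_{t-1},0$. The Kalman filter computes this mean, and the update for the true $y_t$, in $O(d^2)$ operations, since the transitions are multiples of the identity and the observations are scalar.
\end{proof}

\section{Proofs of the Minimax Rates}\label{app:minimax}

\subsection{Upper Bounds in Theorems~\ref{thm:logminimax} and~\ref{thm:sqminimax}}

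Let $B\le\sqrt d$ and $\lambda=dX_T^2/B^2$. The learner does not know $\lambda$, but it knows $Q=TX_T^2/\lambda=TB^2/d\le T$. If $Q\le1$, use the default schedule alone. Otherwise, each of the following families contains a schedule that is good for some $\blam\in[\lambda,4\lambda]$:
\begin{itemize}
\item the deadline schedules with $n=\lfloor Q\rfloor$, by Lemma~\ref{lem:three}(c);
\item the constant schedules $\lambda_t=4^iTX_{t^*}^2/Q$ for $0\le i\le\lceil\log_2\rho\rceil$, by taking $i=\lceil\log_2\rho_T\rceil$.
\end{itemize}
The smaller family has at most $2(1+(TB^2\wedge\ln\rho))$ members. Aggregate it with the uniform prior. By Lemma~\ref{lem:logbase} for the logistic loss, and by \eqref{eq:sqbase} and Lemma~\ref{lem:agg} for the square loss, every $\theta$ satisfies
\[
R_T(\theta)\le\frac{2d\|\theta\|^2X_T^2}{B^2}+\Psi_T(d,B,\ln\rho)+C .
\]
The first term is at most $2d$ when $\|\theta\|X_T\le B$. For fixed $B>\sqrt d$, run the algorithm tuned for $\sqrt d$; the first term is then at most $2B^2=O(1)$. This proves all the upper bounds.

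\subsection{From Square Loss to Log Loss}

The lower bounds use labels $y\in\{-1,1\}$. Let $P_z(y)=(1+zy)/2$ be the distribution with mean $z$.

\begin{lemma}\label{lem:transfer}
Let $0<r<1$ and $\kappa=1-r^2$, and let $\ell$ be the square loss. For any $|z|\le r$ and $a\in\R$, with $\bar a=\Pi_ra$,
\[
\E_{y\sim P_z}\bigg[\Big(\frac{P_z(y)}{P_{\bar a}(y)}\Big)^{\kappa}e^{\ell(z,y)-\ell(a,y)}\bigg]\le1 .
\]
\end{lemma}

\begin{proof}
For $y=\pm1$, differentiation shows that
\[
\ell(a,y)-\ell(z,y)=\int_z^a(u-y)\,du,\qquad\ln\frac{P_z(y)}{P_{\bar a}(y)}=\int_z^{\bar a}\frac{u-y}{1-u^2}\,du .
\]
The quantity inside the expectation is therefore $\exp(-\int_z^a(u-y)w(u)\,du)$, where $w(u)=1-\kappa/(1-u^2)$ for $|u|\le r$ and $w(u)=1$ otherwise. Note that $0\le w\le1$. Put $W(u)=\int_z^uw$. Since $W(u)$ lies between $0$ and $u-z$,
\[
\frac{W(a)^2}2=\int_z^aW(u)w(u)\,du\le\int_z^a(u-z)w(u)\,du ,
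\]
for either ordering of $a$ and $z$. Writing $u-y=(u-z)-(y-z)$, we conclude that the expectation is at most $e^{-W(a)^2/2}\,\E e^{W(a)(y-z)}$. This is at most $1$ by Hoeffding's lemma.
\end{proof}

\subsection{Lower Bounds in Theorems~\ref{thm:logminimax} and~\ref{thm:sqminimax}}

\begin{proposition}\label{prop:lower}
Let $0<m\le1/4$ satisfy $8m\sqrt d\le B$, and put
\[
F(m)=\frac d2\ln\Big(1+\frac{Tm^2}d\Big)+\ln\big(1+(Tm^2\wedge\ln\rho)\big).
\]
Then $V_T^{\log}(d,B,\rho)\ge F(m)-Cd$ and $V_T^{\rm sq}(d,B,\rho)\ge(1-4m^2)F(m)-Cd$.
\end{proposition}

\begin{proof}
Both minimax values are non-negative, since in every round one of the two labels makes the learner's loss at least that of $\theta=0$. If $T<2d$ then $F(m)\le Cd$, so assume $T\ge2d$. Set
\[
n=\Big\lfloor\frac T{2d}\Big\rfloor\ge\frac T{4d},\qquad N=1+\Big\lfloor\frac{Tm^2}{32}\wedge\log_{16}\rho\Big\rfloor .
\]

\emph{The features.} Let $e_1,\dots,e_d$ be the standard basis of $\R^d$. The adversary maintains a level $j\in\{1,\dots,N\}$, initially $1$. The first $T-nd\ge T/2$ rounds form the search phase, in which $x_t=16^je_1$. After each of these rounds, the level increases by one if $j<N$ and the sum of $y_t-m/2$ over the rounds spent at the current level is at most $-1/m$. In the last $nd$ rounds the level is frozen, and each of $16^je_1,\dots,16^je_d$ is presented $n$ times. Thus $x_t$ is a fixed function of $y_1,\dots,y_{t-1}$, and $\rho_T\le16^{N-1}\le\rho$ on every label sequence.

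\emph{The hypotheses.} Let $\psi(z)=\tanh(z/2)$ for the logistic loss and $\psi(z)=z$ for the square loss, so that $\theta$ predicts the mean $\psi(\langle\theta,x_t\rangle)$. Let
\[
\mathcal G=\{m+4i/\sqrt n:\ i=0,1,\dots\}\cap[m,2m].
\]
For $h=(J,\mu)\in\mathcal H:=\{1,\dots,N\}\times\mathcal G^d$ define
\[
\theta_h=16^{-J}\big(\psi^{-1}(\mu_1),\dots,\psi^{-1}(\mu_d)\big).
\]
As $\mu_i\le1/2$, we have $0<\psi^{-1}(\mu_i)\le4\mu_i\le8m$. Let $\mathbb P_h$ be the law of the labels under which $y_t$ has conditional mean $z_t=\psi(\langle\theta_h,x_t\rangle)$ if the current level is at most $J$, and $z_t=0$ otherwise. At level $J$ these means are the $\mu_i$. At lower levels they lie in $[0,m/4]$: for the logistic loss they are at most $\frac12\cdot\frac{8m}{16}$, and for the square loss at most $\frac{2m}{16}$.

Let $A_h$ be the event that the frozen level is $J$ and that, for every $i$, the average of the $n$ labels for direction $e_i$ in the last phase differs from $\mu_i$ by less than $2/\sqrt n$. These events are disjoint. On $A_h$ we have $z_t=\psi(\langle\theta_h,x_t\rangle)$ in every round, and
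\begin{equation}\label{eq:admissible}
\|\theta_h\|X_T\le8m\sqrt d\le B .
\end{equation}
Since $1+\lfloor u\rfloor\ge1\vee u$, we have $N\ge(1+(Tm^2\wedge\ln\rho))/64$ and $|\mathcal G|^2\ge(1+Tm^2/d)/128$. Hence
\begin{equation}\label{eq:count}
\ln|\mathcal H|\ge F(m)-Cd .
\end{equation}

\emph{The probability of $A_h$.} Work under $\mathbb P_h$, and imagine that the search phase continues indefinitely. At a level $j<J$, the running sum of $y_t-m/2$ has drift at most $-m/4$. Up to and including the round in which the level is left, it is at least $-1/m-1-m/2\ge-2/m$. By optional stopping, the expected time spent at this level is at most $8/m^2$. The expected time to reach level $J$ is therefore at most $8(N-1)/m^2\le T/4$. By Markov's inequality, level $J$ is reached within the actual search phase with probability at least $1/2$.

At level $J$ the labels have mean $\mu_1\ge m$, so Hoeffding's lemma gives $\E e^{-m(y_t-m/2)}\le1$. By the maximal inequality for non-negative supermartingales, the running sum ever reaches $-1/m$ with probability at most $1/e$. So the frozen level is $J$ with probability at least $1/4$. Given this, the $d$ averages are independent, and each lies within the required distance with probability at least $3/4$ by Chebyshev's inequality. Thus
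\begin{equation}\label{eq:prob}
\mathbb P_h(A_h)\ge\tfrac14\big(\tfrac34\big)^d .
\end{equation}

\emph{The regret.} Fix a learner with worst-case regret $V<\infty$ in the problem defining $V_T(d,B,\rho)$. Its predictions are functions of the past labels, and \eqref{eq:admissible} implies $R_T(\theta_h)\le V$ on $A_h$. For the logistic loss, let $\widehat{\mathbb P}$ be the law on label sequences whose conditionals are the learner's predictions, and set $\kappa=1$. For the square loss, let $\widehat{\mathbb P}$ have conditional means $\Pi_{2m}a_t$, and set $\kappa=1-4m^2$. In both cases $\widehat{\mathbb P}$ does not depend on $h$, and
\begin{equation}\label{eq:moment}
\E_h\Big[\big(\mathbb P_h/\widehat{\mathbb P}\big)^\kappa\,\mathbf 1_{A_h}\Big]\le e^V ,
\end{equation}
where the ratio is evaluated at the label sequence. For the logistic loss this holds because the ratio equals $e^{R_T(\theta_h)}$ on $A_h$. For the square loss, applying Lemma~\ref{lem:transfer} with $r=2m$ in every round gives
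\[
\E_h\Big[\big(\mathbb P_h/\widehat{\mathbb P}\big)^\kappa\exp\Big(-\sum_{t=1}^T\big(\ell(a_t,y_t)-\ell(z_t,y_t)\big)\Big)\Big]\le1,
\]
and the sum equals $R_T(\theta_h)\le V$ on $A_h$.

Apply Jensen's inequality to $u\mapsto u^{-\kappa}$, conditionally on $A_h$. It shows that the left side of \eqref{eq:moment} is at least $\mathbb P_h(A_h)^{1+\kappa}\,\widehat{\mathbb P}(A_h)^{-\kappa}$. By disjointness, some $h$ has $\widehat{\mathbb P}(A_h)\le1/|\mathcal H|$. For this $h$,
\[
V\ge\kappa\ln|\mathcal H|+2\ln\mathbb P_h(A_h),
\]
and \eqref{eq:count} and \eqref{eq:prob} complete the proof.
\end{proof}

To deduce the theorems, let $B\le\sqrt d$ and take $m^2=B^2/(64dq)$ for some $q\ge1$. This satisfies the conditions of Proposition~\ref{prop:lower}. Since $\ln(1+u/c)\ge\ln(1+u)-\ln c$ for $c\ge1$,
\[
F(m)\ge\Psi_T(d,B,\ln\rho)-\Big(\frac d2+1\Big)\ln q-Cd .
\]
For the logistic loss take $q=1$. For the square loss take $q=1+B^2L/d$ with $L=\ln(e+TB^2)$. Then $4m^2\le1/(16L)$ and $F(m)\le(\frac d2+1)L$, so $4m^2F(m)\le d$. This gives the lower bounds for $B\le\sqrt d$. Those for fixed $B>\sqrt d$ follow because $V_T$ is non-decreasing in $B$. \qed

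\section{Proof for Several Unknown Scales}\label{app:groups}

\begin{proof}[Proof of Theorem~\ref{thm:groups}]
An expert consists of one schedule for each group, and its prior weight is the product of the weights from Lemma~\ref{lem:prior}. It uses the matrix $G=\sum_jG^{(j)}$, where $G^{(j)}$ is \eqref{eq:G} for group $j$. This matrix is invariant under rescaling of any group. Groups whose features are all zero contribute nothing and can be ignored in the analysis.

Apply Lemma~\ref{lem:prior} to group $j$ with $k=1$ and $\lambda=d_jY_T^2/\|\theta_j\|^2$, and call the resulting value $\blam_j$. By Lemma~\ref{lem:kernel}, $G=\sum_jK_T^{(j)}/\blam_j+E$, where $E$ is positive semidefinite and $\Tr E\le4g$. We claim that this expert has regret at most
\[
\sum_{j=1}^g\bigg(\frac{\blam_j\|\theta_j\|^2}2+\frac{d_jY_T^2}2\ln\Big(1+\frac{TX_{T,j}^2}{d_j\blam_j}\Big)+2Y_T^2\bigg).
\]
For the square loss, apply \eqref{eq:gkv} with $\phi_t=((x_{t,j}/\sqrt{\blam_j})_j,\xi_t)$ and $w=((\sqrt{\blam_j}\theta_j)_j,0)$, and then \eqref{eq:subadd} repeatedly. For the logistic loss, write $z_t=\sum_j\langle W_j,x_{t,j}\rangle/\sqrt{\blam_j}+\xi_t$ in the proof of Lemma~\ref{lem:logbase}, and choose a separate variance for each $W_j$. Both the divergence and the variance of $z_t$ are then sums over groups. Adding the cost of aggregation proves the regret bound, and with $N_{T,j}\le T$ also the upper bound on the minimax regret.

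For the lower bound, divide time into $g$ segments of length $\lfloor T/g\rfloor$. In segment $j$ only group $j$ has non-zero features. Once the data in earlier segments are fixed, the learner acts in segment $j$ as an algorithm for dimension $d_j$. By Theorem~\ref{thm:logminimax} or~\ref{thm:sqminimax} with $\rho=\infty$, there are data for this segment and a $\theta_j$ with $\|\theta_j\|X_{T,j}\le B$ on which its regret is at least $(\frac{d_j}2+1)\ln T-O(\ln\ln T)$. Fill any remaining rounds with zero features and with labels that give non-negative regret. The regret against $(\theta_1,\dots,\theta_g)$ is then at least the sum over the segments, which is $(\frac d2+g)\ln T-O(\ln\ln T)$.
\end{proof}

\end{document}
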